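\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\def\M{\mathbf{M}}
\def\I{\mathbf{I}}
\def\v{\boldsymbol{v}}

\begin{document}
\title{The regularized Christoffel function of a compactly supported log-concave measure on a Hilbert space recovers a hull of the support}
\author{Claude}
\date{Autonomous unpublished manuscript}
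\maketitle

\begin{abstract}
We study the Christoffel function on a Hilbert space with $\eps\I$ added to the moment matrix, as is done in computations, and with both degrees sent to infinity. For every log-concave measure with compact support, scaled so that all coefficients lie in $(-1,1)$, we determine what the growth exponent of its reciprocal, as $\eps\to0$, reveals about the support. At almost every point the exponent equals the exponent of convergence $\beta$ of the covariance eigenvalues. The points with exponent at most $\beta$ are dense, for coefficientwise convergence, in an explicit hull: the complex interpolation body of parameter $\beta$ between the support and the unit polydisc. Hence the exponent exposes every outlier if and only if the eigenvalues decay faster than every power. For the uniform measure on a Hilbert cube with power-law sides, the acceptance region at any fixed false alarm rate converges to this hull, which is strictly larger than the cube.
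\end{abstract}

\section{Motivation}

Consider a data base of trajectories drawn from a probability measure $\mu$ whose support $F$ is a compact subset of a Hilbert space $H$. A new trajectory $h$ is abnormal if $h\notin F$. Henrion and Lasserre \cite{hl}, see also \cite{h24}, score $h$ with the Christoffel-Darboux (CD) polynomial built from the monomials of degree at most $d$ in the first $n$ coefficients of $h$. They prove that the score is at least exponential in $d$ away from $F$, and that its mean is $\binom{n+d}{n}$. For fixed $n$ this is the familiar dichotomy between exponential and polynomial growth. When $n$ grows like $d$, the mean is exponential too, and these estimates no longer separate the two cases.

For computations, \cite[Remark 4]{hl} adds $\eps\I$ to the moment matrix. After a scaling of the data, the regularized score has a finite limit $p_\eps(h)$ as $d,n\to\infty$. This limit depends on all the coefficients of $h$, and $\log(1/\eps)$ takes over the role of the degree. So exponential growth now means growth like a power of $1/\eps$, and we ask:

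\emph{Which trajectories can be told apart from the normal ones by the growth exponent of $p_\eps$ as $\eps\to0$?}\\

We answer this question for all log-concave measures whose support is compact and has all its coefficients in $(-1,1)$. Up to scaling, this class contains the uniform measures on Hilbert cubes, and the Gaussian measures conditioned on a convex compact set of positive measure. Let $\lambda_1\geq\lambda_2\geq\cdots$ be the nonzero eigenvalues of the covariance operator, and let
\begin{equation}\label{beta}
\beta:=\inf\Big\{b>0:\ \sum_k\lambda_k^b<\infty\Big\}\in[0,1].
\end{equation}
For instance $\beta=1/2$ if $\lambda_k$ is of order $k^{-2}$. Theorem \ref{main} shows that:

-- (i) almost every normal trajectory has growth exponent $\beta$;

-- (ii) for $\beta\leq s\leq1$, the coefficientwise closure of the set of trajectories with exponent at most $s$ is a convex hull-like set $F_s$, defined in \eqref{hull}, which depends only on $F$ and $s$;

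-- (iii) for $\beta<s<1$, the acceptance regions $\{p_\eps\leq\eps^{-s}\}$ converge to $F_s$.

Unless $F$ is a point, $F_s=F$ only for $s=0$. Thus the dichotomy between growth exponents holds exactly when $\beta=0$. Otherwise it fails on a dense subset of $F_\beta\setminus F$, even with exact knowledge of all moments.\\

In finite dimension, support recovery from CD polynomials is developed in \cite{lp,lpp}, and in \cite{marx} with a regularized moment matrix. The recent variants \cite{bhv,ghlt} are also finite-dimensional. The regularized score is a kernel leverage score \cite{aye,pbv}. The limit of $\eps p_\eps$ identifies supports for the separating kernels of \cite{drt}, a class which excludes analytic kernels such as ours. For analytic kernels in finitely many variables, growth exponents are governed by the relative extremal function, as in Zaharjuta's theory of Hilbert scales \cite{z}. The sets $F_s$ play the part of its sublevel sets. To our knowledge, the floor at $\beta$ and the determination of the limit sets in infinite dimension are new.

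The main difficulty is to bound the score from above at outliers. The score has exponent $\beta$ at normal points and at most $1$ at complex points, so interpolating the score itself suggests only $\beta+s(1-\beta)$ on $F_s$. That bound would leave room for a dichotomy. We obtain $\max(\beta,s)$ by passing random holomorphic curves through the support and interpolating singular values along them.

\begin{remark}
Theorem \ref{main} compares exponents. It does not exclude that a threshold tuned within a factor $\eps^{o(1)}$ of $\eps^{-\beta}$ does better for some measures. Theorem \ref{box} excludes this for Hilbert cubes with power-law sides. Neither theorem concerns the unregularized score, or a harmonic degree $n$ kept small compared with the resolution $\eps$; see Section \ref{finite}.
\end{remark}

\section{Preliminaries}

We fix an orthonormal basis $(e_k)$ of the separable real Hilbert space $H$ and identify $f$ with its coefficients $f_k=\langle f,e_k\rangle$. Finite dimension is allowed. We write $|f|$ for the norm, $|f|_\infty:=\sup_k|f_k|$, and $H_\C$ for the complexification. Let
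\[
\Omega:=\{z\in H_\C:|z|_\infty<1\},\qquad \Omega_\R:=\Omega\cap H,\qquad Q:=[-1,1]^{\N}.
\]
The set $Q$ is compact for the metric $\sum_k2^{-k}|h_k-h'_k|$ of coefficientwise convergence. \emph{Closures and Hausdorff limits are taken in $Q$}, unless we say otherwise. On a compact subset of $\Omega_\R$ this topology agrees with the norm topology. The letters $c,C$ denote positive constants which do not depend on $\eps$ and may change from line to line.

\subsection{Polynomials}

A polynomial is a finite sum $q(z)=\sum_aq_az^a$ with complex coefficients, where $z^a=\prod_kz_k^{a_k}$ and $a$ runs over the finitely supported multi-indices. As in \cite{hl}, $P_{d,n}$ consists of those of degree at most $d$ in $z_1,\ldots,z_n$. Put $\|q\|^2:=\sum_a|q_a|^2$ and $\|q\|_S:=\sup_S|q|$. Parseval's identity on the torus gives $\|q\|\leq\|q\|_\Omega$.

For $z\in\Omega$ the vector of all monomials $\v(z):=(z^a)_a$ is square summable, with
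\begin{equation}\label{kernel}
\langle\v(z),\v(z')\rangle=\prod_k\frac1{1-z_k\overline{z'_k}},\qquad |\v(z)|^2\leq\exp\frac{|z|^2}{1-|z|_\infty^2}.
\end{equation}
So every coefficient sequence $q\in\ell^2$ defines a function on $\Omega$.

\subsection{Moments}

From now on $\mu$ is a probability measure with compact support $F\subset\Omega_\R$, and $\mu$ is \emph{log-concave}:
\[
\mu(\theta B+(1-\theta)B')\geq\mu(B)^\theta\mu(B')^{1-\theta}
\]
for compact sets $B,B'$ and $0<\theta<1$. Then $F$ is convex and $\max_F|f|_\infty<1$. We denote the mean by $\bar f$ and the covariance operator by $\Sigma$, with orthonormal eigenvectors $u_k$ for the eigenvalues $\lambda_k>0$. The infinite moment matrix
\[
\M:=\int_F\v(f)\,\v(f)^T\,d\mu(f)
\]
is a positive trace class operator on $\ell^2$, by \eqref{kernel}.

We use the following facts from \cite{borell}. A measure is log-concave if and only if its finite-dimensional linear images are. In finite dimension this means that it has a log-concave density on the affine hull of its support. A log-concave random vector $Y$ in a Hilbert space satisfies
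\begin{equation}\label{tail}
\mathbb P\big(|Y|>CL\,(\E|Y|^2)^{1/2}\big)\leq e^{-L},\qquad L\geq1.
\end{equation}
Also, a log-concave density on $\R$ with variance one is bounded by one \cite[Lemma 5.5]{lv}.

\subsection{Hulls}

For $0\leq s<1$ define the compact set
\begin{equation}\label{hull}
F_s:=\big\{h\in Q:\ |q(h)|\leq\|q\|_F^{1-s}\,\|q\|_\Omega^{s}\ \text{ for every polynomial }q\big\},
\end{equation}
and put $F_1:=Q$. These sets increase with $s$, and $F_0=F$ by the Stone-Weierstrass theorem on $Q$.

Call a sequence $\varphi=(\varphi_k)$ of functions on the strip $\{|\im\zeta|<1\}$ an \emph{admissible curve} if each $\varphi_k$ is holomorphic, even and bounded by one, and $\varphi(\R)\subset F$. Such a curve is real on the imaginary axis. The next lemma is a convex counterpart of Poletsky's description of hulls by analytic discs \cite{poletsky}. Its duality argument follows the idea of Alexander and Wermer \cite{aw}.

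\begin{lemma}\label{curves}
For $0<s<1$, $F_s=\{\varphi(\ii s):\varphi\text{ admissible}\}$. In particular $F_s$ is convex. If $F$ is not a point, then $F_s\neq F$.
\end{lemma}

\begin{proof}
If $\varphi$ is admissible, the three lines theorem for $q\circ\varphi$ gives $\varphi(\ii s)\in F_s$.

Conversely let $h\in F_s$. Fix $n$ and $s'\in(s,1)$. Let $K\subset\R^n$ and $y\in\R^n$ be the projections of $F$ and $h$, and let $D$ be the closed unit polydisc of $\C^n$. Map the unit disc conformally onto $\{0<\im\zeta<1\}$, with $0$ sent to $\ii s'$. The arc $E$ of the unit circle $\T$ which is sent to $\R$ has normalized length $1-s'$. Integrals below are with respect to normalized length. Put $U(\zeta):=K$ on $E$ and $U(\zeta):=D$ on $\T\setminus E$. We claim that the weakly compact convex set
\[
\{\psi\in L^2(\T,\C^n):\ \psi(\zeta)\in U(\zeta)\text{ a.e.}\}
\]
contains an element $\psi$ of the Hardy space $\mathcal H^2$ with $\psi(0)=y$.

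Suppose not. Then a functional $\psi\mapsto\re\int\ell\cdot\psi$, with $\ell\in L^2$ and a bilinear dot product, strictly separates this set from the closed affine space $\{\psi\in\mathcal H^2:\psi(0)=y\}$. The functional is constant on that space, so $\ell\in\mathcal H^2$. With $S(\zeta):=\max_{z\in U(\zeta)}\re\,\ell(\zeta)\cdot z$, the separation reads
\[
\eta:=\re\,\ell(0)\cdot y-\int_\T S>0.
\]
Choose $g\in\mathcal H^2$ with $\re g=S+\eta$ on $\T$ and $g(0)=\ell(0)\cdot y$, and put $G(z,\zeta):=\ell(\zeta)\cdot z-g(\zeta)$. Then $G(y,0)=0$, and $\re G(z,\zeta)\leq-\eta$ for $z\in U(\zeta)$. Let $w$ be an outer function of modulus $e^{-1}$ on $E$ and $1$ elsewhere on $\T$. For $j\in\N$ put
\[
\Psi_j(z):=\int_{\T\setminus E}w^j\,\frac{G(y,\cdot)}{G(z,\cdot)}.
\]
This function is continuous on $D$, holomorphic inside, and bounded uniformly in $j$. If $z\in K$, then $\re G(z,\cdot)\leq-\eta$ on the whole circle, hence in the disc. The integrand is then in $\mathcal H^2$ and vanishes at $0$. So $\Psi_j(z)$ is minus the integral over $E$, and $\|\Psi_j\|_K\leq Ce^{-j}$. Finally $\Psi_j(y)=w(0)^j-\int_Ew^j$. Since $\Psi_j$ is a uniform limit of polynomials on $D$, \eqref{hull} gives
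\[
e^{-j(1-s')}-e^{-j}\leq Ce^{-j(1-s)}.
\]
This is false for large $j$, which proves the claim.

Transfer $\psi$ to $\{0<\im\zeta<1\}$. It is bounded, with real boundary values on $\R$, so it extends by reflection to a holomorphic map of $\{|\im\zeta|<1\}$ into $D$. This map sends $\R$ into $K$ and $\ii s'$ to $y$. Let $n\to\infty$ and $s'\to s$. Montel's theorem and a diagonal argument give a coefficientwise limit $\varphi$ with $\varphi(\pm\ii s)=h$, and $\varphi(\R)\subset F$ because $F$ is compact. The even part of $\varphi$ is admissible, since $F$ is convex.

For the last assertion let $f\pm g$ be two points of $F$ at maximal distance. For small $\kappa>0$ the curve $f+g\cos\kappa\zeta$ is admissible, and $f+g\cosh\kappa s\notin F$.
\end{proof}

\section{Regularized Christoffel-Darboux polynomial}

Let $\v_{d,n}$ and $\M_{d,n}$ be the parts of $\v$ and $\M$ indexed by the monomials of $P_{d,n}$. The regularized CD polynomial of \cite{hl} is
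\begin{equation}\label{score}
p_{d,n,\eps}(h):=\v_{d,n}(h)^T(\M_{d,n}+\eps\I)^{-1}\v_{d,n}(h)=\sup_{0\neq q\in P_{d,n}}\frac{|q(h)|^2}{\int|q|^2d\mu+\eps\|q\|^2}.
\end{equation}
For $h\in\Omega_\R$ it increases, as $d,n\to\infty$, to the supremum over all $q\in\ell^2$, namely
\[
p_\eps(h):=\v(h)^T(\M+\eps\I)^{-1}\v(h).
\]
The regularized Christoffel function is $1/p_\eps$. Since $(1+\eps)^{-1}\leq p_\eps(h)\leq|\v(h)|^2/\eps$, the \emph{growth exponent}
\[
\gamma(h):=\limsup_{\eps\to0}\frac{\log p_\eps(h)}{\log(1/\eps)}
\]
lies in $[0,1]$. For a random point $Z$ of $\Omega_\R$,
\begin{equation}\label{bc}
\E\,p_\eps(Z)=O(\eps^{-b})\quad\Longrightarrow\quad\gamma(Z)\leq b\ \text{ almost surely}.
\end{equation}
This follows from the Borel-Cantelli lemma along $\eps=e^{-j}$ and from monotonicity in $\eps$.

We start with two lower bounds, one outside the hulls and one on the support.

\begin{lemma}\label{outside}
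Let $0\leq s<1$ and $h\in Q\setminus F_s$. There are $s'>s$ and a neighborhood $U$ of $h$ in $Q$ such that $p_\eps\geq c\,\eps^{-s'}$ on $U\cap\Omega_\R$ for all $\eps<1$.
\end{lemma}

\begin{proof}
Take a polynomial with $\|q\|_\Omega=1$ and $|q(h)|>\|q\|_F^{1-s}$. There are $r\in(0,1)$, $s'\in(s,1)$ and $U$ such that $\|q\|_F\leq r$ and $|q|\geq r^{1-s'}$ on $U$. Let $j$ be the least integer with $r^{2j}\leq\eps$. Since $\|q^j\|\leq1$, testing \eqref{score} with $q^j$ gives $p_\eps\geq(r^2\eps)^{1-s'}/(2\eps)$ on $U\cap\Omega_\R$.
\end{proof}

\begin{lemma}\label{inside}
Let $J(\eps)$ be the number of eigenvalues $\lambda_k\geq\eps$. There is $c>0$ such that, for all $\eps,\delta>0$,
\[
\mu\{f:\ p_\eps(f)\leq c\,\delta J(\eps)\}\leq6\sqrt\delta.
\]
\end{lemma}

\begin{proof}
The affine function $q=\langle\ell,\cdot-\bar f\rangle$ has $\|q\|^2\leq(1+|\bar f|^2)|\ell|^2$. Optimizing over $\ell\in H$ gives
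\[
p_\eps(f)\geq\frac{\langle f-\bar f,(\Sigma+\eps\I)^{-1}(f-\bar f)\rangle}{1+|\bar f|^2}\geq c\sum_{k\leq J(\eps)}\xi_k^2,\qquad\xi_k:=\frac{\langle f-\bar f,u_k\rangle}{\sqrt{\lambda_k}}.
\]
If the sum is at most $\delta J(\eps)$, then at least half of its terms are at most $2\delta$. Each $\xi_k$ has a density bounded by one, so $\mu\{\xi_k^2\leq2\delta\}\leq2\sqrt{2\delta}$. Apply Markov's inequality to the number of such terms.
\end{proof}

\section{Asymptotic properties}

\begin{theorem}\label{main}
Let $\mu$ be a log-concave probability measure with compact support $F\subset\Omega_\R$, and let $\beta$ be as in \eqref{beta}.

(i) $\gamma(f)=\beta$ for $\mu$-almost every $f$.

(ii) For $\beta\leq s\leq1$, the closure in $Q$ of $\{h\in\Omega_\R:\gamma(h)\leq s\}$ is $F_s$.

(iii) Let $\tau_\eps=\eps^{-s+o(1)}$ and $S_\eps:=\{h\in\Omega_\R:p_\eps(h)\leq\tau_\eps\}$. If $s<\beta$, then $\liminf_{\eps\to0}\mu(S_\eps)=0$. If $\beta<s<1$, then $\mu(S_\eps)\to1$ and $S_\eps\to F_s$ in the Hausdorff distance of $Q$.

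(iv) One has $\gamma(h)>\beta$ for every $h\in\Omega_\R\setminus F$ if and only if $\beta=0$, that is, if and only if $\lambda_k$ decays faster than every power of $k$.
\end{theorem}

The proof is completed in Section \ref{end}. Table \ref{tab} summarizes the two possible situations.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & $\beta=0$ & $\beta>0$\\
\hline
typical spectrum & finite, or $\lambda_k=e^{-k}$ & $\lambda_k=k^{-1/\beta}$\\
exponent at almost every $f\in F$ & $0$ & $\beta$\\
closure of $\{\gamma\leq\beta\}$ & $F$ & $F_\beta\supsetneq F$\\
\hline
\end{tabular}
\caption{What the growth exponent detects for a log-concave measure.}
\label{tab}
\end{table}

\subsection{Spectrum of moment matrices}

Here we show that monomials of high degree do not worsen the spectral exponent $\beta$ of the covariance. Cohen and DeVore \cite{cd} prove a related result, with some loss in the exponent, for widths of compact sets under holomorphic maps. We cannot afford a loss, and we have no assumption on the widths of $F$. We therefore begin by covering most of the mass with few small balls. The volume comparison is of the kind used in dual Sudakov inequalities, see \cite{mmp}.

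For $\beta<b<1$ and $x$ in the closed complex span of the $u_k$, which contains $F-F$, put
\[
|x|_b^2:=\sum_k\lambda_k^{b-1}|\langle x,u_k\rangle|^2\in[0,\infty].
\]

\begin{lemma}\label{cover}
Let $\beta<b<1$. As $L\to\infty$, there are sets $\mathcal N_L\subset F$ with $e^{o(L)}$ elements and numbers $\delta_L\to0$ such that
\[
\mu\Big\{f:\ \min_{u\in\mathcal N_L}|f-u|_b>\delta_L\Big\}\leq Ce^{-L}.
\]
\end{lemma}

\begin{proof}
Let $X$ have law $\mu$ and let $Y:=(\lambda_k^{(b-1)/2}\langle X-\bar f,u_k\rangle)_k$. This is a log-concave random vector of $\ell^2$. Write $Y_{>j}$ for its part beyond the first $j$ coordinates. Since $\lambda_k=O(k^{-1/b'})$ for $\beta<b'<b$, there is $\eta\in(0,1)$ with
\[
\E|Y_{>j}|^2=\sum_{k>j}\lambda_k^b\leq Cj^{-4\eta}.
\]
It suffices to cover the values of $Y$, outside an event of probability $Ce^{-L}$, by $e^{o(L)}$ balls of radius $o(1)$. Indeed one then picks a point of $F$ for each ball which contains the image of one, and doubles the radius.

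By \eqref{tail} we may assume that $|Y|\leq CL$. The first $j:=\lceil\sqrt L\rceil$ coordinates are then covered by $e^{O(\sqrt L\log L)}$ balls of radius $1/L$. It remains to treat the law $\nu$ of $Y_{>j}$. With $\rho:=CL^{-\eta}$ we have $\nu(B(0,2\rho))\geq3/4$.

Let $j':=\lceil L^{1/\eta}\rceil$. By \eqref{tail}, $|Y_{>j'}|\leq C/L$ outside an event of probability $e^{-L}$. So, up to mass $2e^{-L}$, the measure $\nu$ is covered by $e^\Lambda$ balls of radius $r$, where $\Lambda=L^{2/\eta}$ and $r=C/L$.

Any such cover can be improved as follows. Discard the balls of mass less than $e^{-\Lambda-L}$, which loses mass at most $e^{-L}$. Put $\theta:=L^{-\eta/2}$. If $B(y,r)$ is a remaining ball, log-concavity applied to it and to $B(0,2\rho)$ gives
\[
\nu\big(B(\theta y,\theta r+2\rho)\big)\geq\tfrac34\,e^{-\theta(\Lambda+L)}.
\]
These new balls are disjoint when the centers $y$ are more than $2r+4\rho/\theta$ apart. A maximal family of centers separated in this way thus has at most $\frac43e^{\theta(\Lambda+L)}$ elements. It gives a cover with parameters
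\[
\Lambda'=\theta(\Lambda+L)+1,\qquad r'=3r+4\rho/\theta.
\]
After $\lceil4/\eta\rceil$ such steps we have $\Lambda=O(\theta L)=o(L)$ and $r=O(L^{-\eta/2})$, and the mass lost is $O(e^{-L})$.
\end{proof}

For a random point $Z$ of $\Omega$, let $T_Z:\ell^2\to L^2(\mathbb P)$ be the evaluation operator $T_Zq:=q(Z)$. If $Z$ has law $\mu$, then $T_Z^*T_Z=\M$. We write $\sigma_1\geq\sigma_2\geq\cdots$ for singular values.

\begin{lemma}\label{spectrum}
Let $\beta<b<1$. Let $X_1,\ldots,X_m$ be random points, not necessarily independent, each with law at most $A\mu$. Let $Z=\sum_jc_jX_j$ with $c_j\in\C$ and $\sum_j|c_j|\leq A$, and suppose that $|Z|_\infty\leq r<1$ almost surely. Then
\[
\sigma_k(T_Z)^2\leq Ck^{-1/b},\qquad k\geq1,
\]
where $C$ depends only on $\mu,b,m,A,r$.
\end{lemma}

\begin{proof}
Let $L$ be large and apply Lemma \ref{cover} to each $X_j$. Outside an event of probability $Ce^{-L}$ we have $Z=u+w$, where $u$ takes $e^{o(L)}$ values and $|w|_b\leq A\delta_L$. Hence $|w|=o(1)$, so these values of $u$ satisfy $|u|\leq C$ and $|u|_\infty\leq r':=(1+r)/2$.

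Fix one of them, and fix $\kappa>0$ with $(1+\kappa)r'^2<1$. Write $\preceq$ for the order of positive semidefinite kernels in $(w,w')$. By the Cauchy-Schwarz inequality, the $k$-th coefficients of $u$, $w$ and $w'$ in the basis $(e_k)$, denoted $x_k$, $w_k$ and $w_k'$, satisfy
\[
(x_k+w_k)\overline{(x_k+w'_k)}\preceq(1+\kappa)|x_k|^2+(1+\kappa^{-1})\,w_k\overline{w'_k}.
\]
By Schur's product theorem, products of positive kernels preserve this order. Put $R^2:=(1+\kappa^{-1})/(1-(1+\kappa)r'^2)$. Expanding \eqref{kernel} in geometric series gives, for $|w|,|w'|<1/R$,
\[
\langle\v(u+w),\v(u+w')\rangle\preceq\prod_k\frac1{1-(1+\kappa)|x_k|^2}\,\prod_k\frac1{1-R^2w_k\overline{w'_k}}\preceq C\sum_{j\geq0}R^{2j}\langle w,w'\rangle^j.
\]
The last step holds because multinomial coefficients are at least one. Let $\Phi(w):=\bigoplus_{j\geq0}w^{\otimes j}$. The inequality says that there is a linear operator $A_u$ of norm at most $C$ with
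\[
\v(u+w)=A_u\Phi(Rw).
\]

Let $D:=t\,\Sigma^{(1-b)/2}$, with $t>0$ fixed so small that $\tr D^{2b/(1-b)}\leq1/2$. This is possible since $\tr\Sigma^b<\infty$. For large $L$ we can write $Rw=Dy$ with $|y|=R|w|_b/t\leq1/2$. Then $\Phi(Rw)=\Gamma\Phi(y)$, where $\Gamma:=\bigoplus_jD^{\otimes j}$ and $|\Phi(y)|\leq2$. Since $\tr\Gamma^{2b/(1-b)}\leq2$, at most $2e^{bL}$ eigenvalues of $\Gamma$ exceed $e^{-(1-b)L/2}$.

Let $V$ be spanned by the images of the corresponding eigenvectors under all the $A_u$. Its dimension is at most an integer $k_L$ with $e^{bL}\leq k_L=e^{bL+o(L)}$. Using $|\v(Z)|\leq C$ on the exceptional event, we obtain
\[
\sum_{k>k_L}\sigma_k(T_Z)^2\leq\E\operatorname{dist}(\v(Z),V)^2\leq Ce^{-(1-b)L}.
\]
So $\sigma_{2k_L}(T_Z)^2\leq Ce^{-L}$ for all large $L$. This proves the assertion with any $b'>b$ in place of $b$, which suffices because $b>\beta$ was arbitrary.
\end{proof}

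\subsection{Random curves through the support}

We now replace an admissible curve with a nearby random curve, all of whose real points have law at most a constant times $\mu$. The tool is Knothe's coupling \cite{knothe}.

\begin{lemma}\label{coupling}
Let $\mu_1,\ldots,\mu_m$ be probability measures with $\mu_j\leq A\mu$. There are random points $X_j$ of law $\mu_j$, on one probability space, such that every fixed convex combination $X_t=\sum_jt_jX_j$ has law at most $A\mu$.
\end{lemma}

\begin{proof}
Suppose first that $\mu$ has a log-concave density $\rho$ on $\R^n$, and let $\rho_j\leq A\rho$ be the density of $\mu_j$. Take independent uniform variables $U_1,\ldots,U_n$. Let the $k$-th coordinate of $X_j$ be the $U_k$-quantile of its conditional law, given the preceding coordinates of $X_j$. We claim that for Borel $G\geq0$,
\begin{equation}\label{knothe}
\E\Big[G(X_t)\prod_j\rho_j(X_j)^{-t_j}\Big]\leq\int_{\R^n}G(x)\,dx.
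\end{equation}
For $n=1$ the quantile functions $\chi_j$ satisfy $\chi_j'=1/\rho_j(\chi_j)$ almost everywhere. So the increasing function $\chi:=\sum_jt_j\chi_j$ has $\chi'\geq\prod_j\rho_j(\chi_j)^{-t_j}$, and \eqref{knothe} follows from $\int_0^1G(\chi)\chi'\leq\int G$. For general $n$, apply this case to the conditional densities and integrate out $U_n,\ldots,U_1$ in turn.

By log-concavity, $\rho(X_t)\geq A^{-1}\prod_j\rho_j(X_j)^{t_j}$. Taking $G=\rho\,1_B$ in \eqref{knothe} gives $\mathbb P(X_t\in B)\leq A\mu(B)$.

In general, apply this to the laws of the first $n$ coefficients, on the affine hull of the projection of $F$. Complete each $X_j$ according to its conditional law under $\mu_j$. The resulting couplings have a weak limit point on the compact set $F^m$. In the limit, $\E\,G(X_t)\leq A\int G\,d\mu$ for continuous $G\geq0$ depending on finitely many coefficients, and hence for all continuous $G\geq0$ on $F$.
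\end{proof}

The next proposition is the central step. It uses the three lines theorem for determinants, a classical device in the interpolation of Schatten classes, cf.\ \cite{gk}.

\begin{proposition}\label{key}
Let $\beta<1$, let $\varphi$ be admissible, and let $0<s<1$. Then $\varphi(\ii s)$ is a limit in $Q$ of points $h\in\Omega_\R$ with
\[
\gamma(h)\leq\max(\beta,s).
\]
If $\varphi$ is a bounded continuous map into $H_\C$, the limit can be taken in norm.
\end{proposition}

\begin{proof}
\emph{Smoothing.} Replacing $\varphi$ with $(1-\delta)\varphi+\delta f_0$, where $f_0\in F$ and $\delta$ is small, we may assume that $|\varphi|_\infty\leq r<1$. Let $g_\omega$ be the centered Gaussian density of variance $\omega^2$, viewed as an entire function. Put
\[
\varphi_\omega(\zeta):=\int_\R\varphi(x)\,g_\omega(\zeta-x)\,dx\in H_\C.
\]
Shifting the contour in each coefficient gives $\varphi_\omega(\zeta)=\int_\R\varphi(\zeta-x)g_\omega(x)\,dx$ for $|\im\zeta|<1$. So $|\varphi_\omega|_\infty\leq r$ on the closed strip. Moreover $\varphi_\omega(\ii s)\to\varphi(\ii s)$ as $\omega\to0$, in $Q$, and in norm under the extra assumption. It is therefore enough to fix $\omega$ and to approximate $\varphi_\omega(\ii s)$ in norm.

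\emph{Randomization.} Cover $F$ with closed balls $B_1,\ldots,B_m$ of radius $\rho$ centered in $F$. They have positive measure. Let $X_1,\ldots,X_m$ be given by Lemma \ref{coupling} for the conditional laws $\mu(\cdot\,|B_j)$. Let $j(x)$ be the first index with $\varphi(x)\in B_j$, and put
\[
Z_\zeta:=\int_\R X_{j(x)}\,g_\omega(\zeta-x)\,dx=\sum_{j=1}^mc_j(\zeta)X_j.
\]
The functions $c_j$ are entire. On the closed strip,
\[
\sum_j|c_j(\zeta)|\leq e^{1/(2\omega^2)},\qquad|Z_\zeta-\varphi_\omega(\zeta)|\leq2\rho\,e^{1/(2\omega^2)}.
\]
For small $\rho$ we thus have $|Z_\zeta|_\infty\leq(1+r)/2$, and $Z_{\ii s}$ is as close to $\varphi_\omega(\ii s)$ as we wish. The point $Z_{\ii s}$ is real because $j(x)$ is even. By \eqref{bc}, it remains to prove that $\E\,p_\eps(Z_{\ii s})=O(\eps^{-b})$ whenever $\max(\beta,s)<b<1$.

\emph{Interpolation.} Write $T_\zeta:=T_{Z_\zeta}$, and let $\Pi_t$ be the spectral projection of $\M$ for $[0,t]$. For real $x$ the point $Z_x$ is a convex combination of the $X_j$, so $T_x^*T_x\leq A\M$. Together with Lemma \ref{spectrum}, this gives
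\begin{equation}\label{lines}
\|T_x\Pi_t\|^2\leq At\quad(x\in\R),\qquad\sigma_k(T_\zeta)^2\leq Ck^{-1/b}\quad(|\im\zeta|\leq1).
\end{equation}
Fix $t>0$ and $k$ with $\sigma_k(T_{\ii s}\Pi_t)>0$. Let $q_1,\ldots,q_k$ and $y_1,\ldots,y_k$ be the first $k$ right and left singular vectors of $T_{\ii s}\Pi_t$, and let
\[
\Delta(\zeta):=\det\big(\langle T_\zeta\Pi_tq_j,y_l\rangle\big)_{j,l\leq k}.
\]
Since $|\v(Z_\zeta)|$ is uniformly bounded, $\Delta$ is bounded and continuous on the closed strip, and holomorphic inside. Its modulus is at most the product of the first $k$ singular values of $T_\zeta\Pi_t$, with equality at $\ii s$. By \eqref{lines} and $k!\geq(k/e)^k$, we have $|\Delta|^{2/k}\leq At$ on $\R$ and $|\Delta|^{2/k}\leq Ck^{-1/b}$ on $\R+\ii$. The three lines theorem yields
\[
\sigma_k(T_{\ii s}\Pi_t)^2\leq|\Delta(\ii s)|^{2/k}\leq C\,t^{1-s}k^{-s/b}.
\]
We use this bound for $k\leq t^{-b}$ and \eqref{lines} for larger $k$. Since $s<b<1$, the Hilbert-Schmidt norm satisfies
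\[
\|T_{\ii s}\Pi_t\|_{HS}^2\leq C\,t^{1-s}\sum_{k\leq t^{-b}}k^{-s/b}+C\sum_{k>t^{-b}}k^{-1/b}\leq C\,t^{1-b}.
\]
Finally $(\M+\eps\I)^{-1}=\int_0^\infty(t+\eps)^{-2}\,\Pi_t\,dt$, and therefore
\[
\E\,p_\eps(Z_{\ii s})=\int_0^\infty\frac{\|T_{\ii s}\Pi_t\|_{HS}^2}{(t+\eps)^2}\,dt\leq C\int_0^\infty\frac{t^{1-b}}{(t+\eps)^2}\,dt\leq C\eps^{-b}.
\]
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{end}

\emph{Part (i), and the claims on $\mu(S_\eps)$.} If $\beta<b<1$, Lemma \ref{spectrum} for one point of law $\mu$ gives
\begin{equation}\label{mean}
\int_Fp_\eps\,d\mu=\tr\,\M(\M+\eps\I)^{-1}\leq\sum_k\min(1,Ck^{-1/b}/\eps)\leq C\eps^{-b}.
\end{equation}
By \eqref{bc}, $\gamma\leq\beta$ almost everywhere, and this is trivial if $\beta=1$. By Markov's inequality, $\mu(S_\eps)\to1$ when $\beta<s<1$.

Now let $s<\beta$, and choose $s'>0$ with $s<s'<\beta$. There is a sequence $\eps_j\to0$ with $J(\eps_j)\geq\eps_j^{-s'}$, since otherwise $\lambda_k=O(k^{-1/s'})$ and $\beta\leq s'$. By Lemma \ref{inside}, $\mu(S_{\eps_j})\to0$. A point with $\gamma<s$ lies in $S_{\eps_j}$ for all large $j$, so these points form a null set by Fatou's lemma. Hence $\gamma\geq\beta$ almost everywhere.

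\emph{Part (ii).} The case $s=1$ only says that $\Omega_\R$ is dense in $Q$. For $s<1$, Lemma \ref{outside} gives $\{\gamma\leq s\}\subset F_s$. If $s>0$, density follows from Lemma \ref{curves} and Proposition \ref{key}. If $s=\beta=0$, it follows from (i), because $F_0=F$ is the support of $\mu$.

\emph{Hausdorff convergence in (iii).} The complement in $Q$ of an open neighborhood of $F_s$ is compact. By Lemma \ref{outside} it is disjoint from $S_\eps$ for small $\eps$. Conversely, a point $\varphi(\ii s)$ of $F_s$ is the limit of $\varphi(\ii s')$ as $s'\uparrow s$. By Proposition \ref{key} it is a limit of points with $\gamma<s$. So any given accuracy on the compact set $F_s$ is achieved by finitely many such points, and they all lie in $S_\eps$ for small $\eps$.

\emph{Part (iv).} If $\beta=0$, apply Lemma \ref{outside} with $s=0$. If $\beta>0$, then $F$ is not a point, and $F_\beta\neq F$ by Lemma \ref{curves}. Since $F$ is closed in $Q$, part (ii) provides a point $h\in\Omega_\R\setminus F$ with $\gamma(h)\leq\beta$. \hfill$\Box$

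\subsection{Finite degrees and a finite data base}\label{finite}

Theorem \ref{main} remains true for the polynomials $p_{d,n,\eps}$, provided that $d$ and $n$ depend on $\eps$ in such a way that
\[
\frac d{\log(1/\eps)}\to\infty,\qquad n\to\infty,\qquad\sum_{k>n}\operatorname{Var}_\mu(f_k)\leq\eps.
\]
The upper bounds persist because $p_{d,n,\eps}\leq p_\eps$. The test polynomial in Lemma \ref{outside} has degree $O(\log(1/\eps))$ in a fixed number of variables. Lemma \ref{inside} applies to the covariance of the first $n$ coefficients. With $\pi_n$ the projection onto these coefficients, that covariance has the same nonzero spectrum as $\Sigma^{1/2}\pi_n\Sigma^{1/2}\geq\Sigma-\eps\I$. So at least $J(2\eps)$ of its eigenvalues are $\geq\eps$.

Next let $\M_N$ be the empirical moment matrix of $N$ independent trajectories of law $\mu$. Then
\[
\E\,\big\|(\M+\eps\I)^{-1/2}(\M_N-\M)(\M+\eps\I)^{-1/2}\big\|_{HS}^2\leq\frac1N\int_Fp_\eps^2\,d\mu\leq\frac C{N\eps^2}.
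\]
If $\eps\to0$ and $N\eps^2\to\infty$, then with probability tending to one the empirical score lies between $p_\eps/2$ and $2p_\eps$ on all of $\Omega_\R$. So for $\beta<s<1$ the empirical acceptance regions converge in probability to the same hull $F_s$.

\section{Illustration}

For Hilbert cubes the critical thresholds can be treated too. Some outliers even receive a much smaller score than normal trajectories.

\begin{theorem}\label{box}
Let the coefficients $f_k$ be independent and uniform on $[-r_k,r_k]$, where $r_k=r_1k^{-\alpha}$, $0<r_1<1$ and $\alpha>1/2$, so that $\beta=1/(2\alpha)$.

(i) The points $h$ with finitely many nonzero coefficients and $\gamma(h)<\beta$ are dense in $F_\beta$.

(ii) If the false alarm rate $\mu\{p_\eps>\tau_\eps\}$ stays bounded away from $0$ and $1$, then $\{p_\eps\leq\tau_\eps\}\to F_\beta$ in the Hausdorff distance of $Q$.
\end{theorem}

\begin{proof}
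For $0<b<1$ and a measure in finitely many variables, put
\[
\Xi_b(h):=\v(h)^T\M^{b-1}\v(h)=\frac{\sin\pi b}\pi\int_0^\infty\eps^{b-1}p_\eps(h)\,d\eps\in(0,\infty].
\]
This is finite if $\gamma(h)<b$, and $p_\eps(h)\leq\eps^{-b}\,\Xi_b(h)$. For a product measure both $\M$ and $\v$ are tensor products, so $\Xi_b$ is multiplicative.

Consider one variable, uniform on $[-r,r]$ with $r\leq r_1$. We claim that
\begin{equation}\label{factor}
\Xi_b(0)\leq1+Cr^{4b},
\end{equation}
with $C$ independent of $r$. The odd moments vanish, so $e:=\int q\,d\mu-q(0)$ satisfies $|e|\leq Cr^2\|q-q(0)\|$. The Cauchy-Schwarz inequality applied to $(1+\eps)q(0)=\int q\,d\mu+\eps q(0)-e$ gives
\[
p_\eps(0)\leq(1+\eps)^{-1}+Cr^4/\eps.
\]
We use this for $\eps\geq r^4$. For smaller $\eps$, let $\tilde q$ be the Taylor polynomial of $q$ of degree $j$. The Legendre expansion gives $|\tilde q(0)|\leq(j+1)\|\tilde q\|_{L^2(\mu)}$, and $|q-\tilde q|\leq Cr^{j+1}\|q\|$ on $[-r,r]$. Hence
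\begin{equation}\label{legendre}
p_\eps(0)\leq(j+1)^2(1+Cr^{2j+2}/\eps).
\end{equation}
The least $j$ with $r^{2j+2}\leq\eps$ gives $p_\eps(0)\leq C(1+\log(r^4/\eps))^2$. Integrating the two bounds proves \eqref{factor}.

A point of $F_\beta$ is of the form $\varphi(\ii\beta)$. Fix $n$ and $s\in(\beta/2,\beta)$. The first $n$ components of $\varphi$ form an admissible curve for the law of $(f_1,\ldots,f_n)$, whose exponent \eqref{beta} is zero. By Proposition \ref{key} in $\R^n$, there is $y\in(-1,1)^n$, arbitrarily close to $(\varphi_k(\ii s))_{k\leq n}$, with $\Xi_b(y)<\infty$ for $s<b<1$. Let $h:=(y,0,0,\ldots)$. Multiplicativity in finitely many variables, followed by the monotone limit in \eqref{score}, gives
\[
p_\eps(h)\leq\eps^{-b}\,\Xi_b(y)\prod_{k>n}(1+Cr_k^{4b}).
\]
The product converges because $b>\beta/2$. So $\gamma(h)\leq s<\beta$, and $h\in F_\beta$ by Lemma \ref{outside}. Letting $n\to\infty$ and $s\uparrow\beta$ proves (i).

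For (ii), $J(\eps)$ is of order $\eps^{-\beta}$. So Lemma \ref{inside} and \eqref{mean} give $c\,\eps^{-\beta}\leq\tau_\eps\leq\eps^{-\beta-o(1)}$. Conclude as in Theorem \ref{main}(iii), using the points from (i).
\end{proof}

\begin{example}\rm
Let $F=\{f:|f_k|\leq1/(7k)\}$ with the uniform measure, so that $\beta=1/2$. Choose $\kappa$ with $\cosh\kappa=7$. For $f\in F$ the curve $f\cos\kappa\zeta$ is admissible, and $\cosh(\kappa/2)=2$. Hence $F_{1/2}\supset2F$. With the threshold set for a false alarm rate of one percent, the limit of the acceptance regions contains the cube of twice the size.
\end{example}

\begin{example}\rm
Consider the leverage score of the Gaussian kernel $e^{-|f-g|^2/2}$. Up to factors which are bounded on bounded sets, uniformly in $\eps$, it is obtained by replacing $\|q\|^2$ with $\sum_aa!\,|q_a|^2$ in \eqref{score}. Let $\mu$ be as in Theorem \ref{main}, with $0<\beta<1$. The exponent is still $\beta$ almost everywhere, since the penalty has increased and is unchanged on affine functions. But \emph{the points with exponent at most $\beta$ now approximate, in norm, every point of the affine hull of $F$}, however far from $F$.

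Indeed such a point is $\varphi(\ii\beta)$ for $\varphi(\zeta)=f+g\cos\kappa\zeta$, with $f\pm g\in F$ and a suitable $\kappa$. This curve becomes admissible once the first $n$ coefficients are divided by $R$, for $n$ and $R$ large, and the rescaling preserves $\beta$. Since $a!\geq e^{-nR^2}R^{2(a_1+\cdots+a_n)}$, the Gaussian score is at most a constant times the score $p_\eps$ in the rescaled coefficients. Proposition \ref{key} then applies.

For the cubes of Theorem \ref{box} more is true. With the Gaussian penalty, the argument for \eqref{legendre} bounds the one-variable score at any fixed $y\in\R$ by $C^j(1+1/(j!\,\eps))$ for every $j\geq1$, hence by $\eps^{-o(1)}$. So every one-variable factor $\Xi_b(y)$ is finite, and \eqref{factor} still holds. Every finite linear combination of the $e_k$ therefore has exponent at most $\beta/2$. At a fixed false alarm rate it is accepted for all small $\eps$, whatever its size.
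\end{example}

\section{Conclusion}

For a compactly supported log-concave measure with coefficients in $(-1,1)$, the growth exponent of the regularized CD score identifies the hull $F_\beta$, where $\beta$ is read from the covariance spectrum. This hull is the support precisely when the spectrum decays faster than every power. For Hilbert cubes with power-law sides, it is also the limit of the acceptance regions at any fixed false alarm rate. Whether the latter statement extends to all log-concave measures with a power-law spectrum is left open.

\end{document}
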